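# ROWEN: A Rajchman Criterion for OWEN-to-Shapley Convergence in Score Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems often value their clients in tiers, using the Owen value in place of the Shapley value. We determine when finer tiers make this substitution correct for individual clients. We consider *score games*, in which a coalition's utility is $f$ of its share of a nonnegative additive score and $f$ is the distribution function of a probability measure $\mu$ on $(0,1)$. As the largest tier's share $\delta$ tends to zero, the $\ell_1$ distance between the two values tends to zero, uniformly over populations and groupings, **if and only if the Fourier coefficients of $\mu$ tend to zero**. This condition lies strictly between continuity and absolute continuity of $f$. It is also the exact criterion for any fixed number of nested tier levels, and the cosine coefficients of $\mu$ determine the convergence exponent in the range $(0,1]$. If the number of levels is unlimited, the criterion becomes absolute continuity. If $n$ clients are placed in one level of tiers sorted by score, convergence holds for every such $f$ when $\delta\log n\to0$, and no fixed positive bound on $\delta\log n$ suffices.

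## 1 Introduction

Federated learning (FL) needs a way to divide credit among clients. The Shapley value is the usual standard (Shapley, 1953; Wang et al., 2020), but it involves every coalition. Since devices are often organized in tiers, a natural alternative is to divide credit among tiers and then within them. The Owen value does this (Owen, 1977). A client's payment then depends on its tier, which the server may change.

SNOWFL (Anonymous, n.d.) combines tiered valuation with periodic regrouping and argues that refinement brings Owen values to Shapley values. Its Theorem A.6 assumes that the tiers eventually become singletons, at which point the two values coincide by definition. The practical question concerns tiers that are small relative to the federation but may still contain many clients. Does the choice of grouping stop mattering in that regime?

For score games, the answer has long been known for *tier totals*. Neyman (1981, 1982) proved a limit theorem that makes these totals asymptotically correct even when the utility has jumps. His theorem does not control the division inside a tier.

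We show that this division behaves differently. Tiers of equal total score have boundaries on a lattice, and the game within a tier sees the utility folded modulo that lattice. Refinement therefore probes higher and higher Fourier coefficients of the utility. Our main theorem says that these coefficients are the only obstruction, however unequal the clients and tiers are.

Our contributions, all for the score games of Section 3.1, are as follows.

- **Arbitrary regrouping.** For the Owen value, and for its extension to any fixed number of levels, uniform convergence holds exactly when the Fourier coefficients of $df$ tend to zero. We also give upper and lower bounds that do not depend on the number of clients (Theorem 1).
- **Repeated splitting.** With unlimited depth, the limiting worst-case gap equals twice the singular mass of $df$ (Theorem 2).
- **Sorted reassignment.** With one level of score-sorted tiers, every score game converges when $\delta\to0$ and $\delta\log n\to0$. The second condition is sharp for a threshold utility (Theorem 3).

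## 2 Related Work

### 2.1 Grouped Contribution Evaluation

Group-level Shapley values have been used to accommodate secure aggregation (Ma et al., 2021) and to reduce computation (Cheng et al., 2026). López & Saboya (2009) and Casajus (2009) express the Shapley value as an average of Owen values over symmetrically distributed partitions. Those identities hold for all games, but they do not bound the error of a particular partition. We study the worst partition, so our convergence guarantee also covers groupings chosen after the scores are seen.

### 2.2 Values of Large Games

Taking limits of quotient games along finer partitions goes back to Kannai (1966) and Aumann & Shapley (1974), whose theory covers absolutely continuous $f$. Neyman (1981, 1982) handled singular functions and jumps through a renewal theorem for sampling without replacement. This is the closest earlier result. Neyman (1988) showed that signed scores can destroy the limit, and Kurz (2018) studied quantitative comparisons between weights and power. These results concern a single level of random ordering. To our knowledge, no necessary and sufficient condition was known for two or more levels.

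### 2.3 Fourier Decay

Measures whose Fourier coefficients tend to zero are called *Rajchman measures*; see Lyons (1995) for a survey. Our proof borrows three classical ideas. Random arrival times come from the multilinear extension of Owen (1972). Positivity of the real part of a resolvent is used as in Chung & Fuchs (1951). One-sided trigonometric approximation is used as in the proof of the Erdős–Turán inequality (Montgomery, 1994).

## 3 Preliminaries

### 3.1 Score Games

Clients $i\in N=\{1,\dots,n\}$ have scores $a_i>0$ with $\sum_i a_i=1$. Clients of score zero affect no value and are omitted. Write $a(S)=\sum_{i\in S}a_i$. Fix a probability measure $\mu$ on the open interval $(0,1)$ and set

$$
\nu(S)=f(a(S)),\qquad f(x)=\mu((0,x]).
$$

The utility in Eq. (7) of SNOWFL is, after normalization, the additive case $f(x)=x$, where grouping has no effect. Applying its square root to a coalition's pooled clipped alignment gives $f(x)=\sqrt x$. Rewarding a coalition for reaching a progress target gives a step function.

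### 3.2 Client Valuation

A *hierarchy of depth $d$* is a sequence of partitions $\mathcal P_0=\{N\},\mathcal P_1,\dots,\mathcal P_d$, each refining the previous one, with $\mathcal P_d$ consisting of singletons. The blocks of $\mathcal P_1$ are the *tiers*. The *mesh* is the largest total score of a tier.

Give each block at each level $\ell\ge1$ an independent uniform clock in $[0,1]$, and order the children of every block by their clocks. This orders the clients. Let $\mathrm{Ow}_i$ be the expected marginal contribution of client $i$. For $d=1$ this is the Shapley value $\mathrm{Sh}_i$, for $d=2$ the Owen value, and for larger $d$ the value of Winter (1989).

Let $W_i$ be the total score preceding $i$. The intervals $(W_i,W_i+a_i]$ partition $(0,1]$, and

$$
\mathrm{Ow}_i=\int\pi_i\,d\mu,\qquad \pi_i(q)=\Pr(W_i<q\le W_i+a_i). \tag{1}
$$

Thus $\mathrm{Ow}$ is the law of the *pivot*, the client whose interval contains an independent point $Q\sim\mu$. We study

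$$
\mathcal E_d(\mu,\delta)=\sup\|\mathrm{Ow}-\mathrm{Sh}\|_1\in[0,2],
$$

where the supremum is over all $n$, all scores, and all depth-$d$ hierarchies of mesh at most $\delta$.

Repeating a level changes no value, so $\mathcal E_d$ is nondecreasing in $d$. The Shapley value is itself the value of an admissible hierarchy, the one with singleton tiers. Hence, with the same range for the supremum,

$$
\mathcal E_d(\mu,\delta)\le2\sup\|\mathrm{Ow}-a\|_1. \tag{2}
$$

## 4 Main Results

### 4.1 Overview

Write $e(x)=\exp(2\pi\mathrm i x)$. The measure $\mu$ is Rajchman if $\int e(kq)\,d\mu(q)\to0$ as the integer $k$ tends to infinity. Define

$$
c_k=\int\cos(2\pi kq)\,d\mu(q),\qquad
\omega(K)=\sup_{k\ge K}|c_k|,\qquad
\bar\omega(K)=\frac1K\Big(1+\sum_{k=1}^K\omega(k)\Big).
$$

We consider three regrouping policies. Their proofs appear in Appendices A, B and C.

### 4.2 Arbitrary Regrouping

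**Theorem 1** (Fourier criterion). *Let $\mu$ be a probability measure on $(0,1)$ and fix $d\ge2$.*

*(a) $\mathcal E_d(\mu,\delta)\to0$ as $\delta\to0$ if and only if $\mu$ is Rajchman.*

*(b) There is an absolute constant $C$ such that, for every integer $K\ge2$,*

$$
\tfrac3{10}\,\omega(K)\ \le\ \mathcal E_d(\mu,1/K)\ \le\ (C\log K)^{2d+1}\,\bar\omega(K).
$$

*In particular, for $0<\gamma\le1$, we have $\mathcal E_d(\mu,\delta)\le\delta^{\gamma-o(1)}$ if and only if $|c_k|\le k^{-\gamma+o(1)}$.*

*(c) If $\mu$ is purely atomic, then $\mathcal E_d(\mu,\delta)=2$ for every $\delta>0$.*

*Meaning.* For a Rajchman utility, every policy of bounded depth and vanishing mesh recovers the individual Shapley values, even if clients and scores change between rounds. Arbitrarily slow Fourier decay is enough. For every other score utility, some arbitrarily fine groupings misallocate a fixed fraction of the credit.

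### 4.3 Repeated Splitting

**Theorem 2** (Unlimited depth). *Let $\mu$ be a probability measure on $(0,1)$, and let $s(\mu)$ be the mass of its singular part with respect to Lebesgue measure. Then*

$$
\lim_{\delta\to0}\ \sup_d\ \mathcal E_d(\mu,\delta)=2s(\mu).
$$

*Meaning.* If the valuation retains every split as a new level, with no limit on their number, uniform convergence requires absolute continuity.

### 4.4 Sorted Reassignment

Tiers are *sorted* if they are consecutive segments of a list of the clients in nonincreasing order of score. Their capacities are arbitrary.

**Theorem 3** (Sorted tiers). *Let $d=2$.*

*(a) For every probability measure $\mu$ on $(0,1)$, we have $\|\mathrm{Ow}-\mathrm{Sh}\|_1\to0$ along any sequence of sorted groupings whose mesh $\delta$ and number of clients $n$ satisfy $\delta\to0$ and $\delta\log n\to0$.*

*(b) Let $f(x)=\mathbf 1\{x\ge1/2\}$. For every $c>0$ there is a sequence of sorted groupings with $\delta\to0$ and $\delta\log n\le c$ along which $\|\mathrm{Ow}-\mathrm{Sh}\|_1$ has a positive limit.*

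## 5 Examples

Table 1 shows that the criteria are different.

**Table 1:** Does the worst-case gap vanish as the mesh tends to zero?

| Utility $f$ | Tier totals (Neyman) | Sorted, $\delta\log n\to0$ | Arbitrary, fixed $d\ge2$ | Unlimited depth |
|---|---|---|---|---|
| $x^\gamma$, $0<\gamma<1$ | yes | yes | yes, at rate $\delta^{\gamma+o(1)}$ | yes |
| Minkowski's question mark function | yes | yes | yes | no |
| Cantor function | yes | yes | no | no |
| Step function | yes | yes | no, the gap is $2$ | no |

For $x^\gamma$, a change of variables gives $c_k\sim\Gamma(1+\gamma)\cos(\pi\gamma/2)(2\pi k)^{-\gamma}$. The question mark measure is singular and Rajchman (Jordan & Sahlsten, 2016). The Cantor measure has $c_{3^j}=c_1\ne0$ for all $j$, so even Hölder continuity of $f$ does not ensure convergence.

## 6 Conclusion

For score games, the tier totals converge for every utility, while the individual payments depend on how regular the utility is. Arbitrary groupings of fixed depth require exactly the Rajchman property, and unlimited depth requires exactly absolute continuity. Sorting one level of tiers removes the regularity requirement when $\delta\log n\to0$.

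**Limitations and future work.** We treat a fixed monotone function of one nonnegative additive score. General validation utilities need not have this form. We analyze the exact Owen value, as SNOWFL's appendix does, and not its softmax allocation rule. Theorem 3 sorts by current scores, whereas SNOWFL ranks by recent value estimates. We have not optimized the logarithmic factor in Theorem 1(b).

## References

- Anonymous (n.d.). SNOWFL: Efficient and heterogeneous federated learning with SNip-OWen-values. Manuscript.
- Aumann, R. & Shapley, L. (1974). *Values of Non-Atomic Games*. Princeton University Press.
- Casajus, A. (2009). The Shapley value, the Owen value, and the veil of ignorance. *Int. Game Theory Rev.* 11.
- Cheng, Z., Dai, W., Wang, Z. & Sun, J. (2026). Rewarding the heroes: Hierarchical gradient-based Shapley for fair federated valuation. arXiv:2611.40268.
- Chung, K. L. & Fuchs, W. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6.
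- Jordan, T. & Sahlsten, T. (2016). Fourier transforms of Gibbs measures for the Gauss map. *Math. Ann.* 364.
- Kannai, Y. (1966). Values of games with a continuum of players. *Israel J. Math.* 4.
- Kurz, S. (2018). Approximating power by weights. arXiv:1802.00497.
- López, S. & Saboya, M. (2009). On the relationship between Shapley and Owen values. *Cent. Eur. J. Oper. Res.* 17.
- Lyons, R. (1995). Seventy years of Rajchman measures. *J. Fourier Anal. Appl.*, Kahane special issue.
- Ma, S., Cao, Y. & Xiong, L. (2021). Transparent contribution evaluation for secure federated learning on blockchain. arXiv:2101.10572.
- Montgomery, H. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS.
- Neyman, A. (1981). Singular games have asymptotic values. *Math. Oper. Res.* 6.
- Neyman, A. (1982). Renewal theory for sampling without replacement. *Ann. Probab.* 10.
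- Neyman, A. (1988). Weighted majority games have asymptotic value. *Math. Oper. Res.* 13.
- Owen, G. (1972). Multilinear extensions of games. *Management Sci.* 18.
- Owen, G. (1977). Values of games with a priori unions. In *Mathematical Economics and Game Theory*. Springer.
- Shapley, L. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*.
- Wang, T., Rausch, J., Zhang, C., Jia, R. & Song, D. (2020). A principled approach to data valuation for federated learning. arXiv:2009.06192.
- Winter, E. (1989). A value for cooperative games with levels structure of cooperation. *Int. J. Game Theory* 18.

## A Convergence under Arbitrary Regrouping

**Plain-language summary.** We place a trigonometric polynomial below each pivot probability $\pi_i$. Together these polynomials capture almost all the credit, and the sum of their absolute Fourier coefficients is bounded independently of the population. A change in $\mu$ that is small in every Fourier coefficient therefore barely changes their integrals.

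**Standing notation.** The letter $C$ denotes absolute constants. Unmarked integrals are over $[0,1]$, identified with the circle. For a trigonometric polynomial, $\|g\|_A=\sum_k|\hat g(k)|$. For $0<\tau\le1/4$, set

$$
L=\log(1/\tau),\qquad v(t)=\min\{1,\,t/\tau,\,(1-t)/\tau\},\qquad \mathcal D=\{1,2,4,\dots\}\cap[1,2/\tau].
$$

Then $\int v=1-\tau$ and $|\mathcal D|\le CL$. For probability vectors, $\|x-y\|_1=2\sum_i(x_i-y_i)_+$.

Let $t_1$ be the clock of the tier containing $i$. At any depth, mesh at most $\delta$ implies

$$
\mathbb E|W_i-t_1|\le\delta+\sqrt\delta. \tag{3}
$$

Indeed, suppose this tier has score $B_1$. Given $t_1$, the earlier tiers have total score with mean $t_1(1-B_1)$ and variance at most $\delta$. The remaining part of $W_i$ lies in $[0,B_1]$.

### A.1 Two cited results

**Selberg's minorant** (Montgomery, 1994, Chapter 1). For an arc $I$ of length less than one and an integer $D\ge1$, there is a real trigonometric polynomial $s$ of degree at most $D$ with $s\le\mathbf 1_I$ and $\int(\mathbf 1_I-s)=1/(D+1)$. By continuity of $s$, the arc may be taken open.

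**Neyman's theorem** (Neyman, 1982; see also Kurz, 2018, Theorem 1.1). For every $\eta>0$ there is an integer $J$ with the following property. If a probability vector $b$ has largest entry $\rho$ and $J\rho<x<1-J\rho$, then the Shapley value of $\mathbf 1\{b(S)\ge x\}$ is within $\eta$ of $b$ in $\ell_1$.

The usual additional requirement that $\rho$ be small is absorbed by enlarging $J$. Strict and weak thresholds give equivalent statements because the range of $x$ is open. Integrating over $\mu$ shows that $\|\mathrm{Sh}-a\|_1\to0$ as $\max_i a_i\to0$. We use this theorem only for Theorems 1(c) and 3.

### A.2 Two lemmas about one level

Fix positive numbers $x_h$, indexed by a finite and possibly empty set. They will be the scores of the siblings of a block. For an integer $k$, put

$$
\chi(t)=\prod_h\big(1-t+t\,e(kx_h)\big),\quad
r=\sum_h(1-\cos2\pi kx_h),\quad
\sigma=\sum_h\sin2\pi kx_h.
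$$

**Lemma A.1** (Fourier bound). *We have*

$$
\Big|\int v\chi\Big|\le C\sum_{\lambda\in\mathcal D}R_\lambda(k),
\qquad R_\lambda(k):=\frac{\lambda+r}{(\lambda+r)^2+\sigma^2}. \tag{4}
$$

*If $\sigma\ne0$, then also*

$$
\Big|\int\chi\Big|\le\frac{|\chi(1)-1|}{|\sigma|}+\frac{Cr}{\sigma^2}. \tag{5}
$$

*Proof.* Write $z_h=e(kx_h)-1=-r_h+\mathrm i\sigma_h$, so that $|z_h|^2=2r_h$. Then $\chi(t)=\exp(\mathrm it\sigma)P(t)$, where

$$
P=\prod_hu_h,\qquad u_h(t)=(1+tz_h)\exp(-\mathrm it\sigma_h).
$$

Since $|u_h|^2=1-2t(1-t)r_h$, we have $|u_h|\le\exp(-t(1-t)r_h)$. Also

$$
u_h'=(-r_h-\mathrm it\sigma_hz_h)\exp(-\mathrm it\sigma_h),\qquad|\sigma_hz_h|\le2r_h.
$$

It follows that $|u_h'|\le3r_h$ and $|u_h''|\le5r_h$.

Put $E(t)=\exp(-t(1-t)r)$. Since $t(1-t)r_h\le1/2$, omitting one or two factors from the product bound costs only a constant. The product rule gives

$$
|P|\le E,\qquad |P'|\le CrE,\qquad |P''|\le C(r+r^2)E.
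$$

As $\int E\le C/(1+r)$,

$$
\int|P|\le\frac C{1+r},\qquad\int|P'|\le C,\qquad\sup|P'|+\int|P''|\le Cr.
$$

Two integrations by parts prove (5).

The function $vP$ vanishes at both endpoints. Its derivative has $L^1$ norm at most $C$, and has supremum and total variation at most $C(r+1/\tau)$. Integrating by parts zero, one or two times gives

$$
\Big|\int v\chi\Big|\le C\min\Big\{\frac1{1+r},\ \frac1{|\sigma|},\ \frac{r+1/\tau}{\sigma^2}\Big\}.
$$

Three cases now yield (4).

- If $|\sigma|\le1+r$, then $R_1\ge1/(2(1+r))$.
- If $1+r<|\sigma|\le1/\tau$, choose $\lambda\in\mathcal D\cap[|\sigma|,2|\sigma|]$. Then $R_\lambda\ge1/(6|\sigma|)$.
- Otherwise choose $\lambda\in\mathcal D\cap[1/\tau,2/\tau]$. Then $\lambda+r\le3|\sigma|$, so $R_\lambda\ge(r+1/\tau)/(10\sigma^2)$. $\square$

**Intuition.** The function $R_\lambda$ is nonnegative and is also the Fourier transform of a positive measure. This turns sums of absolute Fourier coefficients into probabilities.

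To identify the measure, let $Z_t=\sum_hx_hN_h(t)$, where the $N_h$ are independent rate-one Poisson processes. Then

$$
R_\lambda(k)=\operatorname{Re}\int_0^\infty\exp(-\lambda t)\,\mathbb E\,e(kZ_t)\,dt.
$$

Let $Z=Z_T$ for an independent mean-one exponential time $T$. For $\lambda\ge1$, this formula shows that $R_\lambda$ is the Fourier transform of a symmetric positive measure dominated by the law of $\pm Z$, with an independent fair sign.

**Lemma A.2** (Passing to the parent scale). *Let $\kappa_\varepsilon(y)=(1+y^2/\varepsilon^2)^{-1}$. For $\varepsilon>0$, put*

$$
B=\varepsilon+\sum_hx_h,\qquad\Phi=1+\sum_h\min\{1,x_h/\varepsilon\}.
$$

*Then $\mathbb E\,\kappa_\varepsilon(y\pm Z)\le C\kappa_B(y)/\Phi$ for every real $y$ and either sign.*

*Proof.* Since $1-\exp(-u)\ge\frac12\min\{1,u\}$ for $u\ge0$,

$$
\Pr(Z\le2\varepsilon)\le C\,\mathbb E\exp(-Z/\varepsilon)
=\frac{C}{1+\sum_h(1-\exp(-x_h/\varepsilon))}\le\frac C\Phi.
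$$

Apply the strong Markov property when $Z_t$ first reaches $[u-\varepsilon,\infty)$, and use that $T$ is memoryless. This gives

$$
\Pr(|Z-u|\le\varepsilon)\le\Pr(Z\ge u-\varepsilon)\Pr(Z\le2\varepsilon).
$$

The left side vanishes for $u<-B$. Since $\mathbb EZ^2\le3B^2$, the first factor on the right is at most $12B^2/u^2$ for $u\ge2B$. Hence $\Pr(|Z-u|\le\varepsilon)\le C\kappa_B(u)/\Phi$ for all $u$.

A shift of at most $\varepsilon$ changes $\kappa_\varepsilon$ by a factor of at most $3$. Therefore

$$
\mathbb E\kappa_\varepsilon(y-Z)
\le\frac3{2\varepsilon}\int_{\mathbb R}\kappa_\varepsilon(y-u)\Pr(|Z-u|\le\varepsilon)\,du
\le\frac C{\varepsilon\Phi}(\kappa_\varepsilon*\kappa_B)(y).
$$

The convolution rule for Cauchy densities gives

$$
\kappa_\varepsilon*\kappa_B=\frac{\pi\varepsilon B}{\varepsilon+B}\,\kappa_{\varepsilon+B}\le4\pi\varepsilon\,\kappa_B.
$$

The other sign follows because the kernels are even. $\square$

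### A.3 Approximating all pivot probabilities

**Proposition A.3** (Uniform minorants). *For every depth-$d$ hierarchy of mesh at most $\delta\le1/2$ and every $0<\tau\le1/4$, there are real even trigonometric polynomials $g_i$ such that:*

1. *$g_i\le\pi_i$ on $(0,1)$;*
2. *$\sum_i\|g_i\|_A\le(CL)^{2d+1}$;*
3. *$\sum_i\int(\pi_i-g_i)\le(2d+1)\tau$;*
4. *for every even continuous probability density $p$ on the circle,*

$$
\sum_i\Big(a_i-\int g_ip\Big)_+\le\int(1-v)p+2d\tau+o(1)\qquad(\delta\to0).
$$

*For fixed $p$, the last error is uniform over scores and hierarchies.*

*Proof.* **Step 1: one client.** Let $1=B_0\ge B_1\ge\dots\ge B_d=a_i$ be the scores of the blocks containing $i$. Let $t_\ell$ be the clock of its level-$\ell$ block, and $Y_\ell$ the total score of that block's earlier siblings. The pairs $(t_\ell,Y_\ell)$ are independent, and $W_i=\sum_\ell Y_\ell$.

Use the sibling scores at level $\ell$, with $\varepsilon=B_\ell$, to define $\chi_\ell$, $Z^{(\ell)}$ and $\Phi_\ell$ as in Section A.2. The corresponding $B$ is $B_{\ell-1}$. Put

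$$
V_i=\prod_{\ell=1}^dv(t_\ell),\qquad
\Omega_i(k)=\mathbb E[V_i\,e(kW_i)]=\prod_{\ell=1}^d\int v\chi_\ell.
$$

By (4), $|\Omega_i|$ is at most $C^d$ times a sum of $|\mathcal D|^d$ nonnegative functions $R$. Each is the Fourier transform of a positive measure dominated by the law of $S=\sum_\ell\pm Z^{(\ell)}$, with all signs and summands independent.

Poisson summation gives

$$
\sum_{j\in\mathbb Z}\kappa_\varepsilon(j+y)=\pi\varepsilon\sum_{k\in\mathbb Z}\exp(-2\pi\varepsilon|k|)\,e(ky).
$$

For $\varepsilon\le a_i$ we have $\kappa_\varepsilon\le\kappa_{a_i}$. Integrate the identity against the measure whose transform is $R$, and apply Lemma A.2 at levels $d,d-1,\dots,1$:

$$
\pi\varepsilon\sum_k\exp(-2\pi\varepsilon|k|)R(k)
\le\sum_j\mathbb E\kappa_{a_i}(j+S)
\le\frac{C^d}{\prod_\ell\Phi_\ell}\sum_j\kappa_1(j).
$$

Taking $\varepsilon=1/M$ proves

$$
\sum_{|k|\le M}|\Omega_i(k)|\le\frac{M(CL)^d}{\prod_\ell\Phi_\ell}\qquad(M\ge1/a_i). \tag{6}
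$$

**Step 2: a minorant.** Let $s_i$ be Selberg's minorant of $(0,a_i)$ with $D=\lfloor1/(\tau a_i)\rfloor$. Its $L^1$ error is $1/(D+1)\le\tau a_i$. Comparing with the Fourier coefficients of the arc gives $|\hat s_i(k)|\le2\min\{a_i,1/|k|\}$ for $|k|\le D$.

Since $0\le V_i\le1$, for $q\in(0,1)$ we have

$$
\tilde g_i(q):=\mathbb E[V_is_i(q-W_i)]\le\Pr(W_i<q<W_i+a_i).
$$

Reversing all clocks replaces $W_i$ by $1-a_i-W_i$. The right side is therefore invariant under $q\mapsto1-q$, and the even part $g_i$ of $\tilde g_i$ satisfies property 1. Moreover,

$$
\int g_i=(1-\tau)^d\int s_i\ge(1-\tau)^{d+1}a_i. \tag{7}
$$

Apply (6) to $|k|\le1/a_i$ and to each of the at most $CL$ dyadic ranges between $1/a_i$ and $D$. This gives

$$
\|g_i\|_A\le\sum_{|k|\le D}|\hat s_i(k)|\,|\Omega_i(k)|\le\frac{(CL)^{d+1}}{\prod_\ell\Phi_\ell}. \tag{8}
$$

**Step 3: summing over clients.** Put $m_\ell=\Phi_\ell B_\ell/B_{\ell-1}$, so that $1/\prod_\ell\Phi_\ell=a_i/\prod_\ell m_\ell$. Choose $i$ at random with probability $a_i$ and condition on its level-$(\ell-1)$ block. If the children of that block have relative scores $b_h$, then child $j$ is chosen with probability $b_j$ and has

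$$
m_\ell=\sum_h\min\{b_h,b_j\}.
$$

The conditional probability that $m_\ell\le x$ is at most $x$. To see this, take the largest child for which the inequality holds. Its sum includes the full relative score of every such child. Consequently, under the same conditioning,

$$
\mathbb E\big[m_\ell^{-1}\mathbf 1\{m_\ell\ge\tau\}\big]\le\int_0^{1/\tau}\min\{1,1/u\}\,du=1+L.
$$

Call a client *regular* if all its $m_\ell$ are at least $\tau$. The other clients have total score at most $d\tau$, and we reset their $g_i$ to zero. Successive conditioning gives

$$
\sum_{i\text{ regular}}\frac{a_i}{\prod_\ell m_\ell}\le(1+L)^d.
$$

Together with (8), this proves property 2. Since $\int\pi_i=a_i$, inequality (7) proves property 3.

**Step 4: continuous densities.** For a regular client, evenness and nonnegativity of $p$ give

$$
\int g_ip=\int\tilde g_ip\ge
\mathbb E\Big[V_i\int_0^{a_i}p(W_i+x)\,dx\Big]-\tau a_i\sup_x\mathbb E\,p(W_i+x).
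$$

By (3) and uniform continuity of $p$, the right side equals

$$
a_i\Big((1-\tau)^{d-1}\int vp-\tau+o(1)\Big),
$$

uniformly over clients. This is at least $a_i(\int vp-d\tau-o(1))$. Summing and adding the score of the irregular clients proves property 4. $\square$

### A.4 Main convergence theorem

We now prove Theorem 1. Let $\mu^{\rm sym}$ be the average of $\mu$ and its reflection about $1/2$. Its Fourier coefficients are $c_k$.

**Cosine coefficients suffice.** If $\mu$ is Rajchman, then $c_k\to0$. Conversely, if $c_k\to0$, then $h\mu^{\rm sym}$ has Fourier coefficients tending to zero for every trigonometric polynomial $h$. By density, the same holds for every $h\in L^1(\mu^{\rm sym})$. Since $\mu\le2\mu^{\rm sym}$, the measure $\mu$ is Rajchman.

**Smoothing.** The Fejér mean

$$
p_M(q)=1+2\sum_{k=1}^{M-1}(1-k/M)\,c_k\cos(2\pi kq)
$$

is an even probability density bounded by $M$. Its $k$th Fourier coefficient differs from $c_k$ by $\min\{1,|k|/M\}|c_k|$, which is at most $\bar\omega(M)$. Because the $g_i$ are even, properties 1 and 2 give

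$$
\sum_i\Big(\int g_ip_M-\mathrm{Ow}_i\Big)_+\le\bar\omega(M)(CL)^{2d+1}. \tag{9}
$$

**Sufficiency in (a).** By (9) and property 4,

$$
\limsup_{\delta\to0}\ \sup\tfrac12\|\mathrm{Ow}-a\|_1
\le\int(1-v)p_M+2d\tau+\bar\omega(M)(CL)^{2d+1}.
$$

Let $M\to\infty$ with $\tau$ fixed. The last term tends to zero because $c_k\to0$. The first tends to $\int(1-v)\,d\mu$ by Fejér's theorem, since $v$ is even and continuous on the circle. Now let $\tau\to0$. As $\mu$ is carried by $(0,1)$, the bound tends to zero. Apply (2).

**Upper bound in (b).** Take $\delta=1/K$, $\tau=K^{-2}$ and $M=\lceil K/4\rceil$. Let $\mathrm{Ow}^*$ be the value of the same hierarchy for the density $p_M$. Since $p_M\le K$ and $\bar\omega(M)\le4\bar\omega(K)$, property 3 and (9) give

$$
\tfrac12\|\mathrm{Ow}^*-\mathrm{Ow}\|_1\le\frac{2d+1}K+4\bar\omega(K)(CL)^{2d+1}. \tag{10}
$$

To compare $\mathrm{Ow}^*$ with $a$, apply (5) at the top level with $1\le k<M$. All angles $2\pi kx_h$ lie in $[0,\pi/2]$, and $\sum_hx_h=1-B_1\ge1/2$. Therefore

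$$
\sigma\ge2k,\qquad r\le2\pi^2k^2\delta,\qquad|\chi_1(1)-1|=|e(-kB_1)-1|\le2\pi k\delta.
$$

Thus $|\mathbb E\,e(kY_1)|\le C\delta$, and independence of the levels gives $|\mathbb E\,e(kW_i)|\le C\delta$. Expanding $\mathrm{Ow}_i^*=\mathbb E\int_0^{a_i}p_M(W_i+x)\,dx$ now yields

$$
\|\mathrm{Ow}^*-a\|_1\le C\delta\sum_{k=1}^{M-1}|c_k|\le C\bar\omega(K).
$$

Combine this with (10), the inequality $\bar\omega(K)\ge1/K$, and (2).

**Lower bound in (b) and necessity in (a).** It is enough to take $d=2$. For an integer $G\ge K$, use $G$ large clients of score $1/(2G)$ and $Gm$ small clients of score $1/(2Gm)$. We compare two groupings of these clients.

In the first, each large client is alone and the small clients form $G$ tiers of size $m$. All tiers have equal score and each consists of identical clients. By symmetry, its Owen value is $a$.

In the second, each of $G$ tiers contains one large client and $m$ small ones. Within a tier rescaled to $(0,1]$, the large client occupies $(j/(2m),\,j/(2m)+1/2]$, with $j$ uniform on $\{0,\dots,m\}$. As $m\to\infty$, the probability that a large client covers $q$ tends to $\Lambda(Gq)$, where

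$$
\Lambda(x)=2\operatorname{dist}(x,\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\cos(2\pi jx)}{j^2}.
$$

The $\ell_1$ distance between the two Owen values therefore tends to $2|\int\Lambda(Gq)\,d\mu-1/2|$. Both groupings have mesh at most $1/K$, and they share one Shapley value. The triangle inequality gives

$$
\mathcal E_2(\mu,1/K)\ge\frac4{\pi^2}\Big|\sum_{j\text{ odd}}\frac{c_{jG}}{j^2}\Big|
\ge\frac4{\pi^2}\Big(|c_G|-\Big(\frac{\pi^2}8-1\Big)\omega(K)\Big).
$$

The supremum of the right side over $G\ge K$ is $(8/\pi^2-1/2)\omega(K)\ge\frac3{10}\omega(K)$. In particular, convergence forces $c_k\to0$, which proves necessity in (a).

For $0<\gamma\le1$, the condition $|c_k|\le k^{-\gamma+o(1)}$ implies $\bar\omega(K)\le K^{-\gamma+o(1)}$. The exponent statement follows from the two bounds and monotonicity in $\delta$.

**Proof of (c).** Fix $0<\eta<1/3$, an integer $m\ge1/\eta$, and finitely many atoms of total mass at least $1-\eta$. Dirichlet's simultaneous approximation theorem gives arbitrarily large $G$ with $\operatorname{dist}(Gq,\mathbb Z)<\eta/m$ at all these atoms.

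Use $G$ tiers of equal score. In each, one large client has relative score $1-\eta$ and $m$ others have relative score $\eta/m$. At each chosen atom, the pivot is always the first member of its tier or always the last. The large clients thus have total Owen value at most $\eta+1/(m+1)\le2\eta$. By Neyman's theorem, their total Shapley value tends to $1-\eta$ as $G\to\infty$. Hence $\mathcal E_2(\mu,\delta)\ge2(1-3\eta)$ for every $\delta>0$. Let $\eta\to0$. $\square$

## B Convergence under Repeated Splitting

**Plain-language summary.** If clients are split off one at a time, the pivot's label reveals how far $Q$ lies from the boundary of its tier. With enough splits, this detects any singular part of $\mu$.

*Proof of Theorem 2.* **Upper bound.** If $\mu$ has a density $p$ that is continuous on the circle, then (3) gives

$$
\mathrm{Ow}_i=\mathbb E\int_0^{a_i}p(W_i+x)\,dx=a_i(1+o(1)),
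$$

uniformly over clients and depths. By (1), replacing a density $p$ by $p'$ changes the value by at most $\|p-p'\|_1$ in $\ell_1$. Approximation and (2) therefore give convergence, uniformly in depth, for every absolutely continuous $\mu$. By linearity, the singular part of a general $\mu$ adds at most $2s(\mu)$ to the gap.

**Lower bound.** Fix an integer $G\ge1/\delta$ and take $G$ tiers of $m$ clients, all of equal score. The Shapley value is uniform. Label the members of each tier $1,\dots,m$. At successive levels, split off client $1$, then client $2$, and so on.

Each split places one client at the left or right end of the remaining interval according to an independent fair coin. By Kolmogorov's maximal inequality, the number of left placements before client $j$ is $j/2+o(m)$, uniformly in $j$, in probability. So client $j$ lies at relative position $j/(2m)+o(1)$ or $1-j/(2m)+o(1)$. If $H$ is the pivot's label, then

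$$
H/m-\Lambda(GQ)\longrightarrow0\quad\text{in probability as }m\to\infty.
$$

For any continuous $h:[0,1]\to[-1,1]$,

$$
\|\mathrm{Ow}-\mathrm{Sh}\|_1\ge\Big|\mathbb E\,h(H/m)-\frac1m\sum_{j=1}^mh(j/m)\Big|
\longrightarrow\Big|\mathbb E\,h(\Lambda(GQ))-\int h\Big|.
$$

The supremum over $h$ is the total variation norm of the difference between the law of $\Lambda(GQ)$ and Lebesgue measure. The Lipschitz map $q\mapsto\Lambda(Gq)$ sends null sets to null sets. That law therefore gives mass at least $s(\mu)$ to a null set, and the norm is at least $2s(\mu)$. $\square$

## C Convergence under Sorted Reassignment

**Plain-language summary.** Most of the score lies in tiers whose members are nearly equal. Such a tier divides credit badly only when the threshold falls into one of a few windows. Sorting makes the corresponding windows of different tiers disjoint.

*Proof of Theorem 3(a).* By Neyman's theorem it suffices to prove $\|\mathrm{Ow}-a\|_1\to0$. By dominated convergence we may take $\mu$ to be a point mass at $q\in(0,1)$. Fix $0<\eta<\min\{q,1-q\}$, and take $J$ from Neyman's theorem.

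Let tier $g$ have total score $A_g$, smallest score $l_g$ and largest score $u_g$. Number the tiers so that $l_g\ge u_{g+1}$. Let $\Gamma$ be the tier covering $q$. Neyman's theorem, applied to the tiers, gives

$$
\sum_g|\Pr(\Gamma=g)-A_g|\to0. \tag{11}
$$

**Flat tiers carry almost all the score.** Call a tier *flat* if $u_g\le(1+\eta)l_g$. After each non-flat tier, the largest score drops by a factor of at least $1+\eta$. Hence at most $1+\log(n/\eta)/\log(1+\eta)$ non-flat tiers have $u_g\ge\eta/n$. Their total score is $o(1)$ because $\delta\to0$ and $\delta\log n\to0$. Tiers with $u_g<\eta/n$ have total score at most $\eta$. By (11),

$$
\Pr(\Gamma\text{ is not flat})\le\eta+o(1).
$$

**Division inside a flat tier.** Condition on the tier clocks, and suppose that $\Gamma=g$ is flat. Let $R\in(0,A_g]$ be the distance from its left endpoint to $q$, and put $R'=A_g-R$. Call the outcome *exceptional* if, for some integer $1\le k\le J+1$,

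$$
R\in(kl_g,ku_g]\qquad\text{or}\qquad R'\in[kl_g,ku_g). \tag{12}
$$

In a non-exceptional outcome, the conditional law of the pivot is within $\eta$ of $(a_i/A_g)_i$ in $\ell_1$. There are three cases.

- If $R,R'>Ju_g$, this is Neyman's theorem inside the tier.
- If $R\le Ju_g$, put $k=\lceil R/u_g\rceil$. Then $(k-1)u_g<R\le kl_g$, so the pivot is always the $k$th member to arrive.
- If $R'\le Ju_g$, put $k=\lfloor R'/u_g\rfloor+1$. Then $(k-1)u_g\le R'<kl_g$, so the pivot is always the $k$th member from the end.

In the last two cases the pivot is uniform in the tier. Flatness puts the uniform law within $\eta$ of the proportional one.

**Exceptional outcomes are rare.** Let $X_t$ be the total score of the tiers with clocks at most $t$, and let $X_t^{-g}$ omit tier $g$. Since $\mathbb E(X_t-t)^2\le\delta$, the clock of $\Gamma$ tends to $q$ in probability. Up to an event of probability $o(1)$, it lies in $[\eta,1-\eta]$.

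For fixed $k$, the intervals $I_g=(kl_g,ku_g]\cap(0,\delta]$ are disjoint, by sorting. Tier $g$ is absent from $X_t$ with probability $1-t$, independently of $X_t^{-g}$. The probability of the first event in (12), with the clock so restricted, is therefore at most

$$
\begin{aligned}
\sum_g\int_\eta^{1-\eta}\Pr(q-X_t^{-g}\in I_g)\,dt
&\le\frac1\eta\int_0^1\sum_g\Pr(q-X_t\in I_g)\,dt\\
&\le\frac1\eta\int_0^1\Pr(|X_t-q|\le\delta)\,dt.
\end{aligned}
$$

The last integrand tends to zero for each $t\ne q$, so the integral tends to zero. For the second event in (12), write $R'=X_t^{-g}+A_g-q$, use the disjoint intervals $[kl_g,ku_g)\cap[0,\delta]$, and use that tier $g$ is present with probability $t\ge\eta$. The same bound results.

There are only $J+1$ choices of $k$, so exceptional outcomes have probability $o(1)$. Combining these estimates with (11) gives $\|\mathrm{Ow}-a\|_1\le3\eta+o(1)$. Let $\eta\to0$. $\square$

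*Proof of Theorem 3(b).* Choose $s>0$ with $\log(1+s)<c$, and let $G$ be even. Put $n_1=1$ and $n_{g+1}=\lceil(1+s)n_g\rceil$. For $g=1,\dots,G$, tier $g$ has $n_g$ light clients of score

$$
l_g=\frac1{G(2+s)n_g}
$$

and $n_g$ heavy clients of score $(1+s)l_g$. The tiers are sorted, and each has score $\delta=1/G$. By induction $n_g\le g(1+s)^g$, so $n\le2G^2(1+s)^G$. Thus $\delta\log n\le c$ for all large $G$.

The pivot at $q=1/2$ is the last member of the tier in position $G/2$. The heavy clients therefore have total Owen value $1/2$, while their total score is $(1+s)/(2+s)$. Hence $\|\mathrm{Ow}-a\|_1=s/(2+s)$. By Neyman's theorem, $\|\mathrm{Ow}-\mathrm{Sh}\|_1\to s/(2+s)>0$ as $G\to\infty$. $\square$
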